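# Sub-sampled Cubic Regularization with Lanczos Steps Can Converge to Strict Saddle Points at Every Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Cubic regularized Newton methods are applied to nonconvex finite sums largely because they are expected to escape strict saddle points. At large scale they estimate the Hessian from a batch of fixed size and minimize the model over a Krylov subspace started at the gradient. This subspace misses negative eigenvectors orthogonal to the gradient, but that *hard case* has measure zero and is usually dismissed.

We prove that sampling can turn the hard case into an attractor. For every batch size and every Lanczos cap of at least two, we construct a sum of quartic polynomials with one strict saddle and two global minimizers. Every component Hessian is arbitrarily close to the true Hessian. From a Gaussian initial point, the method converges to the saddle with probability arbitrarily close to one, while every step is accepted and every Ritz value is positive. Residual-based termination rules fail in the same way. With Gauss–Newton matrices, the failure occurs on an open set of least-squares problems.

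## 1 Introduction

Cubic regularization finds second-order stationary points when its model is minimized exactly (Nesterov & Polyak, 2006). Two approximations make it practical: (i) the model is minimized by a few Lanczos iterations started at the gradient (Cartis et al., 2011), and (ii) the derivatives are sub-sampled (Kohler & Lucchi, 2017).

The SANC algorithm of Park, Jung and Pardalos (2019) relies on both. It keeps the batch sizes fixed, and at unsuccessful iterations it takes a negative curvature direction from the same Krylov subspace. Its neural network experiments use five Lanczos iterations and batches of size 128. Its second-order guarantee concerns only the sampled Hessian *restricted to that subspace*.

The question left open is whether such a method escapes the strict saddles of the objective. There are good reasons to expect that it does. One Lanczos iteration gives a gradient step, which saddles repel, and a full solve detects negative curvature. On a quadratic with its exact Hessian, every intermediate number of iterations also amplifies the component along the left-most eigenvector.

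We show that the answer is no. Our contributions are as follows.

- For all batch sizes and all Lanczos caps $K\ge2$, SANC and sub-sampled cubic regularization can converge to a nondegenerate strict saddle with high probability from a random start. Arbitrarily small, unbiased Hessian errors suffice (Theorem 5).
- More Lanczos iterations allow smaller errors to cause the failure. Even when the negative eigenvalue is comparable to the norm of the Hessian, a dimension-free batch size that guarantees escape must be exponential in $K$. For uncapped residual tests, no such batch size exists.
- With Gauss–Newton matrices, the failure survives all small perturbations of the problem and of the steps (Theorem 6).

## 2 Related Works

**Cubic regularization with inexact Hessians.** Cartis et al. (2011) and Kohler and Lucchi (2017) use Hessian errors that shrink with the step. Xu et al. (2020) allow a fixed error and obtain second-order guarantees by requiring the step to do as well as an approximate left-most eigenvector. Our result shows that random initialization cannot replace this requirement.

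**The hard case.** It is classical that Lanczos steps can miss negative curvature (Gould et al., 1999). Carmon and Duchi (2018), Royer et al. (2020) and Dragomir et al. (2026) introduce random vectors to prevent this. Zeng et al. (2026) prove saddle avoidance for a MINRES method with exact Hessians under a detectability assumption. The expectation that the hard case is unlikely appears, for example, in Remark 4 of arXiv:2612.15946. We know of no earlier example in which Hessian sampling makes it attracting.

**Attraction to saddle points.** Gradient descent avoids strict saddles almost surely (Lee et al., 2016; Muşat & Boumal, 2025). The pure Newton method is attracted to them because it inverts an indefinite matrix (Dauphin et al., 2014). The closest results concern stochastic gradient descent, where sufficiently strong gradient noise can make an invariant subspace attracting (Ziyin et al., 2022; Chen et al., 2023). We borrow their viewpoint of contraction transverse to such a subspace, but our mechanism works with exact gradients and arbitrarily weak noise. We also use the two-cycles of restarted conjugate gradients studied by Forsythe (1968).

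## 3 Formulation

### 3.1 Problem statement

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. A *strict saddle* is a critical point where $\nabla^2f$ has a negative eigenvalue.

At iteration $t$, the estimators $g_t$ and $B_t$ are averages of $b_g$ component gradients and $b$ component Hessians at $x_t$. All indices are drawn independently and uniformly. We write $b_g=\infty$ when the gradient is exact.

### 3.2 Algorithm

Let $s_{t,j}$ minimize
$$\widetilde m_t(s)=f(x_t)+g_t^Ts+\tfrac12s^TB_ts+\tfrac13\sigma_t\|s\|^3$$
over $\mathcal K_j(g_t,B_t)=\operatorname{span}\{g_t,B_tg_t,\dots,B_t^{j-1}g_t\}$. The eigenvalues of $B_t$ compressed to this subspace are the *Ritz values*. One iteration proceeds as follows.

1. Set $s_t=s_{t,j}$ for the first $j$ such that $j=K$ or $\|\nabla\widetilde m_t(s_{t,j})\|\le\tau_{t,j}$.
2. Compute $\rho_t=\big(f(x_t)-f(x_t+s_t)\big)/\big(f(x_t)-\widetilde m_t(s_t)\big)$.
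3. If $\rho_t\ge\eta_1$, the iteration is *successful* and $x_{t+1}=x_t+s_t$. Otherwise, any update is allowed.

Here $\eta_1\in(0,1)$. We assume only that $0\le\sigma_t\le\bar\sigma$, for a constant $\bar\sigma>0$, as long as all earlier iterations were successful. SANC satisfies this with $\bar\sigma$ the larger of $\sigma_0$ and the machine precision. Taking $\sigma_t=0$ gives truncated conjugate gradient steps.

### 3.3 The Newton step as a polynomial

**Lemma 1 (Polynomial Form).** *Suppose that $\mathcal K_j(g^0,B^0)$ has dimension $j$ and positive Ritz values. For $(g,B,\sigma)$ near $(g^0,B^0,0)$, the Ritz values $\theta_1,\dots,\theta_j$ remain positive and the step is $-p(B)g$. The polynomial $p$ has degree less than $j$, and its coefficients are $C^1$ functions of $(g,B,\sigma)$. When $\sigma=0$,*
$$r(\zeta):=1-\zeta p(\zeta)=\prod_{i=1}^j(1-\zeta/\theta_i).\tag{1}$$

We call any polynomial of the form (1), with all $\theta_i>0$, a *residual polynomial*.

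### 3.4 Hiding negative curvature

Write $x=(y,z)$ and let $v$ be a unit vector in the $z$-space. We use components
$$f_i(y,z)=\tfrac12(1+\xi_i)\,y^TAy+\tfrac12z^TC_iz+\tfrac14(v^Tz)^4.\tag{2}$$
Here $A\succ0$, the numbers $\xi_i\in(-1,1)$ have mean zero, and the symmetric matrices $C_i$ have mean
$$C=-vv^T+\lambda(I-vv^T),\qquad\lambda>1.$$
We take $\xi_i\ne0$ only when the gradient is exact.

An *ideal step* starts at a point $(y,0)$ and uses exactly $k$ Lanczos iterations with $\sigma=0$. It stays in the subspace $z=0$, and its polynomial $p$ does not depend on the $C_i$. To first order, it multiplies a small $z$ by the *multiplier*
$$M=I-p(C_B)C_g,$$
where $C_B$ and $C_g$ are the means of the $C_i$ over the Hessian and gradient batches.

With exact derivatives, $Mv=r(-1)v$ and $r(-1)>1$. Sampling gives $v$ a small weight on an eigenvalue of $C_B$ near $\lambda$. This weight is quadratic in the noise, so it does not average out. Lanczos does not see that eigenvalue, and $p$ can be negative and exponentially large there. We use this to cancel the growth along $v$. The step creates a large component in the $\lambda$-eigenspace, which the next step removes.

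## 4 Theoretical Analysis

### 4.1 Definition and assumptions

**Assumption 1 (Termination Rule).** For some $\kappa\in(0,1)$ we have $0\le\tau_{t,j}\le\kappa\|g_t\|$, and one of the following holds.

- **(a)** $2\le K<\infty$.
- **(b)** $K=\infty$ and $\tau_{t,j}=\kappa\|g_t\|$.
- **(c)** $K=\infty$, the gradient is exact, and $\tau_{t,j}\ge\kappa_0\min\{1,\|g_t\|,\|s_{t,j}\|\}^q$ for some $\kappa_0>0$ and $q\ge1$.

Rule (a) includes the implementation of SANC. Rule (c) includes the standard tolerance $\kappa\min\{1,\|s\|\}\|g\|$ of Cartis et al. (2011).

**Definition 1 (Trap).** The sum (2) is a *trap* if there are integers $k,\ell$ and a unit vector $y^*$ with the following properties.

- **(T1)** For all choices of batches, each of $\ell$ consecutive ideal steps from $(y^*,0)$ has a $k$-dimensional Krylov subspace, has $\rho>\eta_1$, and satisfies $\|\nabla\widetilde m(s_j)\|>\kappa\|g\|$ for $j<k$. In addition, $k=K$ under (a), $\|\nabla\widetilde m(s_k)\|<\kappa\|g\|$ under (b), and $\dim y=k$ under (c).
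- **(T2)** For all choices of batches, $\ell$ ideal steps map each $y$ near $y^*$ to a multiple $cy$ with $0<|c|<1$.
- **(T3)** With positive probability, the product of the $\ell$ multipliers starting from $y^*$ is zero.

### 4.2 Attraction and cancellation

**Lemma 2 (Traps Attract).** *For a trap and $\delta\in(0,1)$, there are $\gamma_0,h>0$ with the following property. If $\bar\sigma\le\gamma_0$, $\|y_0-y^*\|\le\gamma_0$ and $\|z_0\|\le h$, then with probability at least $1-\delta$ all iterations are successful, all Ritz values are positive, and $x_t\to0$ linearly. The number $\gamma_0$ does not depend on $\kappa_0$.*

The next two lemmas supply the $y$-part and the $z$-part of a trap.

**Lemma 3 (A Two-Cycle).** *Let $k\ge2$, $\Lambda\ge1$ and $a=4+1/\kappa$. There is a positive definite, irreducible tridiagonal matrix $A$, indexed by $0,\dots,k$, whose ideal steps with $\xi_i=0$ behave as follows.*

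1. *Starting from the gradient $e_0$, the gradients alternate between positive multiples of $e_0$ and $e_k$. Two steps multiply every $y$ near $A^{-1}e_0$ by a number in $(0,1)$.*
2. *In both steps of the cycle, $\|\nabla\widetilde m(s_j)\|/\|g\|$ exceeds $\kappa$ for $j<k$ and is below $\kappa$ for $j=k$.*
3. *The two residual polynomials $r_0,r_1$ each have $k-1$ roots in $[a_-,a]$, where $a_->0$ is independent of $\Lambda$. Their largest roots lie in $[\Lambda,\Lambda+a]$ and $[2\Lambda,2\Lambda+a]$, respectively.*

**Lemma 4 (Cancellation by Sampling).** *Let $r,\tilde r$ be residual polynomials, let $\lambda>1$ be a root of $\tilde r$, and let $0<\bar\alpha\le1$. Suppose that*
$$\frac{r(\lambda+\Delta)}{r(-2)}\ge\frac{3(\lambda+3)^3}{\bar\alpha^2}\qquad\text{for all }0\le\Delta\le\bar\alpha^2.\tag{3}$$
*Then there are matrices $C_i$ with mean $C$ and $\|C_i-C\|\le\bar\alpha\sqrt b$ such that three consecutive multipliers with residual polynomials $\tilde r,r,\tilde r$ have product zero with probability at least $1/2$.*

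### 4.3 Convergence to strict saddle points

**Theorem 5 (Failure at Every Batch Size).** *Fix the batch sizes, the parameters $\eta_1$ and $\bar\sigma$, a rule satisfying Assumption 1, and $\epsilon,\delta\in(0,1)$. There is $c_0>0$ such that, for all $\mu,\varsigma>0$ with $\varsigma\le c_0\mu$ and all sufficiently large $d$, there are coercive quartic polynomials $f_1,\dots,f_n$ on $\mathbb R^d$ with these properties.*

1. *The only critical points of $f$ are two global minimizers and a nondegenerate saddle at $0$, where $\lambda_{\min}(\nabla^2f(0))=-\mu$.*
2. *For all $i$ and $x$, we have $\|\nabla^2f_i(x)-\nabla^2f(x)\|\le\epsilon\mu$ and $\nabla f_i(0)=0$.*
3. *If $x_0\sim\mathcal N(0,\varsigma^2I/d)$, then with probability at least $1-\delta$ all iterations are successful, all Ritz values are positive, and $x_t\to0$ linearly.*

*Moreover,*
$$\frac{\|\nabla^2f(0)\|}{\mu}\le\begin{cases}38\,(2^{21}b/\epsilon^2)^{1/(K-4)}&\text{under (a) with }K\ge5,\\ 63/\kappa&\text{under (b)},\\ 46&\text{under (c)}.\end{cases}\tag{4}$$

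Either the curvature $\mu$ or the initial scale $\varsigma$ may be prescribed freely.

**Remark 1.** The theorem covers SANC with $K=5$ and $b=b_g=128$. No iteration is unsuccessful, so its negative curvature step is never taken, even if an exact eigenvector is available. Its subspace curvature test is always passed. Yet every $B_t$ has an eigenvalue at most $-(1-\epsilon)\mu+o(1)$.

**Remark 2.** Under (a), the ratio in (4) is at most $76$ for every batch size $b\le\epsilon^22^{K-25}$. Under (b) and (c), its bound depends on neither $b$ nor $\epsilon$. This gives the batch size statements of Section 1.

**Remark 3.** Consider the same objectives with exact gradients. If the Hessian is also exact, or if $K=1$, every accepted step near the saddle increases a nonzero $|v^Tz|$.

The components (2) share the symmetry $z\mapsto-z$. No symmetry is needed when $B_t$ is the Gauss–Newton matrix, the choice made in Hessian-free optimization (Martens, 2010).

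**Theorem 6 (Stable Failure for Gauss–Newton Models).** *Let $k=K$ under (a), let $k=2$ under (b), and let $d>k$. There is a nonempty $C^2$-open set of maps $F:\mathbb R^d\to\mathbb R^{d+1}$ with the following property. For $f=\frac12\|F\|^2$, exact gradients and $B_t=DF(x_t)^TDF(x_t)$, the algorithm converges to a nondegenerate strict saddle from a nonempty open set of initial points. This remains true if every step has an arbitrary error of norm at most $\chi\|g_t\|$, for some $\chi>0$.*

All proofs are in the appendix.

## 5 Worked Example

The simplest form of the mechanism can be checked by hand. Let
$$f(x)=\tfrac12x^T\operatorname{diag}(\tfrac12,1,-1)\,x,\qquad B=\operatorname{diag}(1,2,5),$$
and take two Lanczos iterations per step with $\sigma=0$. In this section subscripts denote coordinates. With $\omega=180x_3^2/x_1^2+40x_3^2/x_2^2$, one step multiplies the three coordinates by
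$$\frac12+\frac{36x_3^2/x_1^2}{1+\omega},\qquad \frac12-\frac{12x_3^2/x_2^2}{1+\omega},\qquad \frac{6\omega}{5(1+\omega)}.$$
If $\omega<1/5$, the first two factors lie in $[0.45,0.54]$ and the third lies in $[0,0.2]$. The open cone $\{\omega<1/5\}$ is therefore invariant, and all its points converge to the saddle, although $B\succ0$.

## 6 Conclusion

A Krylov subspace started at the gradient is not a reliable source of negative curvature when the Hessian batch size is fixed. The iteration itself can erase the gradient component that would reveal the curvature. A separate safeguard, such as a randomly started eigenvalue test, is needed even under random initialization, and it cannot be reserved for unsuccessful iterations.

These are worst-case results. The instances depend on the batch size and the termination rule, and we have not bounded the dimension in Theorem 5. Growing batches and fixed absolute residual tolerances are not covered.

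## References

- Carmon, Y., Duchi, J. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. NeurIPS, 2018.
- Cartis, C., Gould, N., Toint, P. Adaptive cubic regularisation methods for unconstrained optimization, Part I. *Math. Program.* 127, 2011.
- Chen, F., Kunin, D., Yamamura, A., Ganguli, S. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS, 2023.
- Dauphin, Y., et al. Identifying and attacking the saddle point problem in high-dimensional non-convex optimization. NeurIPS, 2014.
- Dragomir, R.-A., Jiang, X., Sun, B., Boumal, N. A practical randomized trust-region method to escape saddle points in high dimension. arXiv:2603.15494, 2026.
- Forsythe, G. On the asymptotic directions of the s-dimensional optimum gradient method. *Numer. Math.* 11, 1968.
- Gould, N., Lucidi, S., Roma, M., Toint, P. Solving the trust-region subproblem using the Lanczos method. *SIAM J. Optim.* 9, 1999.
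- Kohler, J., Lucchi, A. Sub-sampled cubic regularization for non-convex optimization. ICML, 2017.
- Lee, J., Simchowitz, M., Jordan, M., Recht, B. Gradient descent only converges to minimizers. COLT, 2016.
- Martens, J. Deep learning via Hessian-free optimization. ICML, 2010.
- Muşat, A.-A., Boumal, N. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, 2025.
- Nesterov, Y., Polyak, B. Cubic regularization of Newton method and its global performance. *Math. Program.* 108, 2006.
- Park, S., Jung, S. H., Pardalos, P. Combining stochastic adaptive cubic regularization and negative curvature for nonconvex optimization. arXiv:1906.11417, 2019.
- *Regularized saddle-free Newton: a globally convergent and efficient non-convex Newton method.* arXiv:2612.15946, 2026.
- Royer, C., O'Neill, M., Wright, S. A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. *Math. Program.* 180, 2020.
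- Xu, P., Roosta, F., Mahoney, M. Newton-type methods for non-convex optimization under inexact Hessian information. *Math. Program.* 184, 2020.
- Zeng, H., Liu, Y., Ouyang, W., Milzarek, A. A MINRES-based linesearch algorithm for nonconvex optimization with non-positive curvature detection. arXiv:2601.01575, 2026.
- Ziyin, L., Li, B., Simon, J., Ueda, M. SGD can converge to local maxima. ICLR, 2022.

## A Appendix

### A.1 Attraction and cancellation

**Proof of Lemma 1.** Put $V=[g,Bg,\dots,B^{j-1}g]$ and $s=-Vc$. Near the reference point $V^TBV\succ0$, so the Ritz values are positive and the model is strictly convex in $c$. Its minimizer solves
$$V^TBVc+\sigma\|Vc\|V^TVc=V^Tg.$$
At the reference point $Vc\ne0$ and the Jacobian in $c$ is $V^TBV$. The implicit function theorem gives the $C^1$ dependence.

Let $Q$ be an orthonormal basis of $\mathcal K_j$ and $T=Q^TBQ$. For $\sigma=0$, optimality gives $0=Q^Tr(B)g=r(T)Q^Tg$. Since $Q^Tg$ is cyclic for $T$, the polynomial $r$ is a multiple of the characteristic polynomial of $T$. Now use $r(0)=1$. ∎

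**Proof of Lemma 2.** *One block.* Group the iterations into blocks of length $\ell$. Let $\omega$ denote the batches of a block, which have finitely many possible values. At the start of the block write $x=R(\hat y,\hat z)$ with $\|\hat y\|=1$ and $R$ of either sign. Divide the iterates by $R$ and the function values by $R^2$. This multiplies the quartic term by $R^2$ and replaces $\sigma_t$ by $\hat\sigma_t=|R|\sigma_t$.

Regard $\hat y,\hat z,R$ and $\hat\sigma\in[0,\infty)^\ell$ as free variables, and set
$$e=\|\hat z\|+\|\hat\sigma\|_\infty,\qquad U_\gamma=\{\|\hat y-y^*\|\le\gamma,\ e\le\gamma,\ |R|\le2\}.$$
Consider $\ell$ accepted steps with $k$ Lanczos iterations each. When $e=0$ they are ideal, for every $R$. By Lemma 1 and compactness, the scaled iterates, trial steps and polynomials are $C^1$ on $U_\gamma$ for small $\gamma$. The strict inequalities in (T1) and the positivity of the Ritz values persist there.

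The block ends at $R(Y_\omega,W_\omega\hat z)$, where $W_\omega$ is the product of the matrices
$$I-p_t\big(C_B+3(v^Tz_t)^2vv^T\big)\big(C_g+(v^Tz_t)^2vv^T\big).$$
By (T2), $Y_\omega=c\hat y$ when $e=0$. Write the end point as $R^+(\hat y^+,\hat z^+)$, giving $R^+/R$ the sign of $c$. For small $\gamma$ there are then constants $0<c_-<c_+<1\le L$ such that, on $U_\gamma$ and for all $\omega$,
$$c_-|R|\le|R^+|\le c_+|R|,\qquad\|\hat y^+-\hat y\|\le Le,\qquad\|\hat z^+\|\le L\|\hat z\|.\tag{5}$$

*Contraction of $z$.* Call $\omega$ good if it satisfies (T3), and let $\pi>0$ be the probability of this. Put $\vartheta=c_-^q/2$, with $q=1$ under (a) and (b). Choose $\beta>0$ and then $\chi>0$ so that
$$(1-\pi)(L/\vartheta)^\beta\le1-\pi/2,\qquad(\chi/\vartheta)^\beta=1/2.$$
For good $\omega$, the matrix $W_\omega$ vanishes on $U_0$. After shrinking $\gamma$, we therefore have $\|\hat z^+\|\le\chi\|\hat z\|$ on $U_\gamma$ for all good $\omega$.

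Let $X_j=\chi$ if block $j$ is good and $X_j=L$ otherwise. These variables are independent, and $\mathbb E(X_j/\vartheta)^\beta\le1$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-\delta$,
$$X_0\cdots X_{j-1}\le D\vartheta^j\quad\text{for all }j,\qquad D=\delta^{-1/\beta}.$$

*Induction.* Work on this event and take $\gamma_0\le\min\{1/2,\gamma/4\}$. Then $1/2\le|R_0|\le2$ and $\|\hat y_0-y^*\|\le\gamma/2$. As long as the algorithm follows the steps above, the variables at the start of block $j$ satisfy
$$\|\hat z_j\|\le2Dh\vartheta^j,\qquad \tfrac12c_-^j\le|R_j|\le2c_+^j,\qquad\sum_{i\le j}e_i\le4Dh+\frac{2\gamma_0}{1-c_+}.$$
Choose $\gamma_0$ and $h$ so that the last bound is at most $\gamma/(2L)$. By (5), the variables then stay in $U_\gamma$.

It remains to check, one step at a time, that the algorithm takes these steps. By (T1), it does not stop before $k$ Lanczos iterations, and the step with $k$ iterations is successful. Hence the bound $\sigma_t\le\bar\sigma$ is preserved. Under (a) and (b), (T1) also forces it to stop at $k$.

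Under (c), the Krylov subspace is the whole $y$-space when $\hat z=0$, so $\nabla\widetilde m_t(s_{t,k})$ then vanishes for every $\hat\sigma$. Thus, in block $j$ and for a constant $L'\ge1$,
$$\|\nabla\widetilde m_t(s_{t,k})\|\le L'|R_j|\|\hat z_j\|\le4L'Dh\,c_-^{qj},\qquad\|g_t\|,\|s_{t,k}\|\ge|R_j|/L'.$$
The tolerance is at least $\kappa_0(2L')^{-q}c_-^{qj}$. Decreasing $h$ makes the algorithm stop at $k$, and this is the only use of $\kappa_0$.

Finally, all iterates in block $j$ have norm $O(|R_j|)=O(c_+^j)$. ∎

**Proof of Lemma 3.** Put $l_1=\dots=l_{k-1}=1$, $l_k=1/\Lambda$ and $l=\frac{\kappa}{1-\kappa}\big(k-1+\frac1{2\Lambda}\big)$. Define
$$A=\frac1l(e_0e_0^T+e_ke_k^T)+\sum_{i=1}^k\frac1{l_i}(e_i-e_{i-1})(e_i-e_{i-1})^T.$$
For $g=e_0$ we have $\mathcal K_j=\operatorname{span}\{e_0,\dots,e_{j-1}\}$. Set
$$\varrho_j=\frac l{l+l_1+\dots+l_j},\qquad s_j=-\varrho_j\sum_{i<j}(l_{i+1}+\dots+l_j)\,e_i.$$
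Substitution gives $e_0+As_j=\varrho_je_j$, so $s_j$ is the minimizer over $\mathcal K_j$. The choice of $l$ gives $\varrho_j>\kappa$ for $j<k$ and $\varrho_k<\kappa$. Starting from $e_k$ reverses the order of the $l_i$ and gives the same inequalities. This proves part 2 and the cycle $e_0\mapsto\varrho_ke_k\mapsto\varrho_k^2e_0$.

Let $g,g',g''$ be consecutive gradients with $g$ near $e_0$. Since $g'\perp\mathcal K_k(g,A)$ and $A$ is symmetric, $g\perp\mathcal K_k(g',A)$. Also $g''\perp\mathcal K_k(g',A)$. This subspace is a hyperplane, so $g''$ is a multiple of $g$, with factor near $\varrho_k^2$. This proves part 1.

The roots of $r_0$ and $r_1$ are the eigenvalues of the leading and trailing $k\times k$ blocks of $A$. The term $i=k$ contributes to these blocks a rank-one matrix with eigenvalue $\Lambda$ and $2\Lambda$, respectively. The remaining terms form a positive semidefinite matrix of norm at most $4+1/l\le a$. Weyl's inequalities give the stated locations. For the lower bound $a_-$, note that $A$ dominates the positive definite matrix obtained by taking $l_k=1$ and $l=\kappa k/(1-\kappa)$. ∎

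**Proof of Lemma 4.** *The noise level.* Write $r(\zeta)=1-\zeta p(\zeta)$ and define
$$T_\alpha=\begin{pmatrix}-1&\alpha\\ \alpha&\lambda\end{pmatrix},\qquad\phi(\alpha)=1+p(T_\alpha)_{11}.$$
The eigenvalues of $T_\alpha$ are $-1-\Delta$ and $\lambda+\Delta$, where $\Delta(\lambda+1+\Delta)=\alpha^2$ and $0\le\Delta\le\alpha^2$. Hence, for $0\le\alpha\le1$,
$$\phi(\alpha)=1+(1-w)\,p(-1-\Delta)+w\,p(\lambda+\Delta),\qquad w=\frac{\Delta}{\lambda+1+2\Delta}\ge\frac{\alpha^2}{(\lambda+3)^2}.\tag{6}$$
We have $\phi(0)=r(-1)>0$ and $0\le p(-1-\Delta)\le r(-2)-1$. At $\alpha=\bar\alpha$, (3) gives $r(\lambda+\Delta)\ge2$, so $p(\lambda+\Delta)\le-r(\lambda+\Delta)/(2(\lambda+3))$. Using (3) again,
$$\phi(\bar\alpha)\le r(-2)-\tfrac32r(-2)<0.$$
Fix $\alpha\in(0,\bar\alpha)$ with $\phi(\alpha)=0$.

*The components.* Let $v,w_1,\dots,w_N$ be an orthonormal basis of the $z$-space, and take the $2N$ matrices
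$$C\pm\alpha\sqrt b\,(vw_i^T+w_iv^T),\qquad i=1,\dots,N.$$
For large $N$, with probability at least $1/2$ no index $i$ is repeated during three steps. Assume this event. In step $t=1,2,3$,
$$C_B=C+vu_t^T+u_tv^T,\qquad C_g=C+v(u'_t)^T+u'_tv^T.$$
The vectors $v,u_1,u_1',\dots,u_3,u_3'$ are mutually orthogonal and $\|u_t\|=\alpha$. For exact gradients, $u_t'=0$.

The multiplier $M_t$ preserves $V_t=\operatorname{span}\{v,u_t,u_t'\}$. On $V_t^\perp$ it acts as the value of its residual polynomial at $\lambda$. Thus $M_1$ has range in $V_1$, and $M_3$ vanishes on $V_3^\perp$.

The matrix $M_2$ rescales $u_1$ and $u_1'$. In step 2 we have $C_gv=-v+u_2'$ and $C_Bu_2'=\lambda u_2'$, so
$$v^TM_2v=1+v^Tp(C_B)v=\phi(\alpha)=0.$$
Therefore $M_2V_1\subseteq\operatorname{span}\{u_1,u_1',u_2,u_2'\}\subseteq V_3^\perp$, and $M_3M_2M_1=0$. ∎

### A.2 Convergence to strict saddle points

**Proof of Theorem 5.** Under (a) and (c) we may enlarge $\kappa$, so assume there that $\kappa\ge1/2$ and hence $a\le6$. Steps 1–3 construct traps whose component Hessians are within $\epsilon$ of their mean. In each, $y^*$ is the normalized point with gradient $e_0$. Step 4 treats scaling and initialization.

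*Step 1: rule (a) with $K\ge5$, and rule (b).* Take $A$ from Lemma 3, all $\xi_i=0$, and
$$\bar a=a+2,\qquad\bar\alpha=\epsilon/\sqrt b,\qquad\Lambda=2\bar a\,\big(3240\,\bar a^3/\bar\alpha^2\big)^{1/(k-4)}.$$
Under (a), set $k=K$. Under (b), choose $k\ge5$ so large that $\Lambda\le4\bar a$. Lemma 3 gives (T1) and (T2) with $\ell=4$, since ideal steps have $\rho=1$.

Let $(\tilde r,r)=(r_0,r_1)$ for odd $k$ and $(\tilde r,r)=(r_1,r_0)$ for even $k$. Let $\lambda$ be the largest root of $\tilde r$. For $0\le\Delta\le1$,
$$\frac{r(\lambda+\Delta)}{r(-2)}=\prod_{i=1}^k\frac{\theta_i-\lambda-\Delta}{\theta_i+2},\tag{7}$$
where the $\theta_i$ are the roots of $r$. Since $\Lambda\ge2\bar a$, each of the $k-1$ small roots gives a factor at most $-\Lambda/(2\bar a)$. The largest root gives a factor of sign $(-1)^{k-1}$ and modulus at least $1/5$. The product is therefore at least
$$\tfrac15\big(\Lambda/(2\bar a)\big)^{k-1}=81\Lambda^3/\bar\alpha^2.$$
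As $\lambda+3\le3\Lambda$, this proves (3). Four consecutive steps contain the pattern $\tilde r,r,\tilde r$, so Lemma 4 gives (T3). The bound $\|\nabla^2f(0)\|\le2\Lambda+a$ gives the first two cases of (4).

*Step 2: rule (c).* Let $A_0$ be the leading $k\times k$ block of the matrix in Lemma 3 with $\Lambda=40$, and use it as $A$. Its largest eigenvalue $\theta^*$ lies in $[40,46]$, and the others lie in $(0,6]$.

Put $\nu=\epsilon(1-\eta_1)/(46b)$. We index the components by pairs. The first entry selects a matrix from Lemma 4. The second is a label in $\{0,\dots,b\}$, with $\xi=-b\nu$ for label $0$ and $\xi=\nu$ otherwise. Then $\xi$ has mean zero and $\|\xi A_0\|\le\epsilon$. A Hessian batch with $j$ zero labels has mean
$$\xi_B=\nu\big(1-j(b+1)/b\big)\ne0.$$

An ideal step solves the model exactly in the $y$-space. It multiplies $y$ by $\xi_B/(1+\xi_B)$ and has $\rho=1+\xi_B/(1+\xi_B)>\eta_1$. The earlier relative residuals are $\varrho_1,\dots,\varrho_{k-1}>\kappa$. This gives (T1) and (T2) with $\ell=3$.

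Let $\tilde r$ and $r$ be the residual polynomials for batches with one and with no zero label. Their roots are the eigenvalues of $A_0$ multiplied by $1-\nu/b$ and $1+\nu$, respectively. Set $\lambda=(1-\nu/b)\theta^*\in[39,46]$ and $\bar\alpha=\nu$.

For $0\le\Delta\le\nu^2$, each small root gives a factor at most $-3$ in (7), and the largest gives a factor at least $\nu/2$. Hence (3) holds for any odd $k$ with $3^{k-1}\nu^3\ge6\cdot49^3$. The labels are independent of the first entries, and the zero-label counts $1,0,1$ have positive probability. Lemma 4 now gives (T3). Here $\|\nabla^2f(0)\|\le46$.

*Step 3: rule (a) with $k=K\in\{2,3,4\}$.* Take $A$ from Lemma 3, all $\xi_i=0$ and $\ell=10$, so that (T1) and (T2) hold. Write $r_i(\zeta)=1-\zeta p_i(\zeta)$ and let $\lambda$ be the largest root of $r_0$. In a two-dimensional $z$-space, use the five matrices $C$, $C\pm\alpha E$ and $C\pm\alpha E'$, where
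$$C=\operatorname{diag}(-1,\lambda),\qquad E=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad E'=\operatorname{diag}(0,1).$$
For either choice of sign below, with positive probability the first nine steps have $C_g=C$ and
$$C_B-C=0,\ \alpha E,\ \alpha E',\ 0,\ \alpha E',\ 0,\ \alpha E',\ \pm\alpha E,\ 0.$$
The first and ninth multipliers equal $r_0(-1)vv^T$. It suffices to make the $(1,1)$ entry of the product of the seven between them vanish. The middle five are diagonal, so this entry is
$$G_\pm(\alpha)=\phi(\alpha)^2r_0(-1)^3r_1(-1)^2\mp\lambda\alpha^2P^2\big(1-\lambda p_0(\lambda+\alpha)\big)^3r_1(\lambda)^2.$$
Here $\phi$ and $\Delta$ are as in (6) with $p=p_1$, and $P$ is the divided difference of $p_1$ at $-1-\Delta$ and $\lambda+\Delta$.

Fix $\alpha=\epsilon$ and let $\Lambda\to\infty$. Part 3 of Lemma 3 gives the following orders.

- The numbers $r_0(-1)$, $r_1(-1)$ and $p_1(-1-\Delta)$ are $O(1)$.
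- We have $|r_1(\lambda)|\asymp\Lambda^{k-1}$ and $|p_1(\lambda+\Delta)|\asymp\Lambda^{k-2}$. Since $w=O(\Lambda^{-2})$ and $k\le4$, it follows that $\phi(\epsilon)=O(1)$.
- We have $|P|\asymp\Lambda^{k-3}$. For $k\ge3$ this follows from the preceding estimates. For $k=2$, $-1/P$ is the product of the roots of $r_1$.
- We have $|1-\lambda p_0(\lambda+\alpha)|=|\alpha+\lambda r_0(\lambda+\alpha)|/(\lambda+\alpha)\asymp\Lambda^{k-2}$.

The first term of $G_\pm(\epsilon)$ is thus bounded, while the second has order $\Lambda^{7k-13}\to\infty$. Fix a large $\Lambda$ and the sign for which $G_\pm(\epsilon)<0$. Since $G_\pm(0)>0$, some $\alpha\in(0,\epsilon)$ is a zero of $G_\pm$. This gives (T3).

*Step 4: scaling and initialization.* Apply Lemma 2 with $\delta/2$ and put $c_0=\gamma_0/\bar\sigma$. Running the algorithm on $\mu\varsigma^2f_i(x/\varsigma)$ is equivalent to running it on $f_i$ from $x_0/\varsigma$ with coefficients $\sigma_t\varsigma/\mu\le\gamma_0$. Assumption 1 is preserved, with a different $\kappa_0$, which affects only $h$. We may therefore take $\mu=\varsigma=1$.

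The matrix $A$ has simple eigenvalues. Its unit eigenvectors $a_i$ can be signed so that $a_i^Ty^*>0$, because $A$ is irreducible tridiagonal. Replace $A$ by a diagonal matrix with the same eigenvalues, repeated with multiplicities $d_i$ such that $d_i/d\to(a_i^Ty^*)^2$. Keep the $z$-space fixed, and let $P_i$ be the new spectral projections.

The subspace spanned by the vectors $P_iy_0$ and the $z$-space contains $x_0$. At each of its points, it contains all component gradients and is invariant under all component Hessians. The isometry $P_iy_0/\|P_iy_0\|\mapsto a_i$ identifies successful iterations in it with those of the original trap, started at
$$\Big(\sum_i\|P_iy_0\|\,a_i,\ z_0\Big).$$
By the law of large numbers, this point tends to $(y^*,0)$ in probability as $d\to\infty$. For large $d$ it satisfies the hypotheses of Lemma 2 with probability at least $1-\delta/2$. This proves part 3.

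Each $f_i$ is coercive because $C_i$ is positive definite on $v^\perp$. The critical points of $f$ are $0$ and $(0,\pm v)$, which gives part 1. Finally, $\nabla^2f_i-\nabla^2f=\operatorname{diag}(\xi_iA,C_i-C)$ has norm at most $\epsilon$, which gives part 2. ∎

**Proof of Remark 3.** For $K=1$ the step is a positive multiple of $-\nabla f$, and the claim follows from (2).

For exact Hessians, use $Q$ and $T$ as in the proof of Lemma 1. The minimizer satisfies $(T+\lambda'I)Q^Ts=-Q^Tg$ with $\lambda'=\sigma\|s\|$ and $T+\lambda'I\succeq0$ (Cartis et al., 2011, Theorem 3.1). This matrix is nonsingular because $Q^Tg$ is cyclic for $T$. Applying (1) to $B+\lambda'I$ shows that $s=-p(B)g$ with $p>0$ on $(-\infty,\min_i\theta_i]$. Near the saddle, $v$ is a left-most eigenvector of $B$. In the scaling (2), the step therefore multiplies $v^Tz$ by $1+p(\lambda_{\min}(B))\big(1-(v^Tz)^2\big)>1$. ∎

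**Proof of Theorem 6.** Construct $A_0$ as in Step 2, using $\max\{\kappa,1/2\}$ and the present $k$. Let $r(\zeta)=1-\zeta p(\zeta)$ be the residual polynomial whose roots are its eigenvalues. Set $\lambda=20$ for odd $k$ and $\lambda=100$ for even $k$. The locations of the roots give $r(\lambda)>1$, so $p(\lambda)<0$. With $\nu=1/(2e_0^TA_0^{-1}e_0)$, define
$$B^0=\operatorname{diag}(A_0,\lambda I),\qquad H^0=\operatorname{diag}\big(A_0-\nu e_0e_0^T,\ p(\lambda)^{-1}I\big),$$
$$F^0(x)=\Big((B^0)^{1/2}x,\ 1+\tfrac12x^T(H^0-B^0)x\Big).$$
The origin is a critical point of $\frac12\|F^0\|^2$, with Gauss–Newton matrix $B^0$ and Hessian $H^0$. This Hessian has $k$ positive and $d-k$ negative eigenvalues.

For $g=(g_y,g_z)$ near $e_0$, let $p_g$ be the polynomial of $k$ Lanczos iterations on $(g,B^0)$ with $\sigma=0$. Put
$$\Psi(g)=g-H^0p_g(B^0)g.$$
Then $\Psi(g_y,0)=\nu(e_0^TA_0^{-1}g_y)e_0$, so $\Psi(e_0)=e_0/2$. The $y$-part of $\Psi$ is even in $g_z$. Its $z$-part is $(1-p_g(\lambda)/p(\lambda))g_z$, whose derivative vanishes at $e_0$. Hence $\Psi/\|\Psi\|$ fixes $e_0$ and has zero derivative there.

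Choose $\gamma>0$ so that every unit $g$ with $\|g-e_0\|\le\gamma$ satisfies
$$\tfrac13\le\|\Psi(g)\|\le\tfrac23,\qquad\big\|\Psi(g)/\|\Psi(g)\|-e_0\big\|\le\gamma/2.$$
At $g=e_0$ the relative residuals exceed $\kappa$ for $j<k$ and vanish for $j=k$. Also $\rho=3/2$ for the quadratic with Hessian $H^0$. Shrink $\gamma$ so that, with strict margins, the algorithm stops at $k$ and accepts the step for all these $g$.

By scaling and uniform continuity, there is $\chi>0$ with the following property. Suppose that the direction of $g$ is within $\gamma$ of $e_0$, that $\|B-B^0\|\le\chi$ and $\sigma\|g\|\le\chi$, that the Hessians along the step are within $\chi$ of $H^0$, and that the step has error at most $\chi\|g\|$. Then the step is accepted, the new gradient is nonzero with norm at most $\frac34\|g\|$, and its direction is at distance less than $\gamma$ from $e_0$. We also take $\chi$ below half the smallest singular value of $H^0$.

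Choose a ball $\mathcal B$ around $0$ and a $C^2$-neighborhood of $F^0$ in which the two matrix bounds hold on $\mathcal B$ and $f$ has a critical point $x^*$ inside $\mathcal B$. This is possible because $H^0$ is invertible. The point $x^*$ is a nondegenerate strict saddle, and $\|\nabla f(x)\|\asymp\|x-x^*\|$ on $\mathcal B$. For small $\gamma'$, the set
$$\Big\{x\in\mathcal B:\ 0<\|\nabla f(x)\|<\gamma',\ \ \big\|\nabla f(x)/\|\nabla f(x)\|-e_0\big\|<\gamma\Big\}$$
is open, and it is nonempty because $\nabla f$ is a local diffeomorphism at $x^*$. Steps from it have length $O(\|\nabla f\|)$, so they stay in $\mathcal B$. The set is therefore invariant, and the gradient norm shrinks by a factor of at most $3/4$ at every iteration. All its points converge to $x^*$. ∎
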